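\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}

\begin{document}

\begin{center}
{\bf REGULARIZABILITY AND SHARP ERROR ESTIMATES FOR ILL-POSED MINIMIZATION OF GENERAL SMOOTH FUNCTIONALS IN A HILBERT SPACE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

We consider the minimization of a nonconvex functional $J$ of H\"older smoothness $r>2$ whose gradient is known with error $\delta$. The solution is assumed to satisfy the source condition $x^*-\xi=J''(x^*)^pw$ with small $\|w\|$, and no structural condition is placed on the nonlinearity. Error estimates in this generality have been known for $r=3$, $p=1$. We find all pairs $(r,p)$ for which a method with a uniform error estimate exists. For each such pair we prove that the smallest possible error is of order $\delta^{q/(q+1)}$, where $q=\min\{p,r-2\}$. For $p\leq1$ this order is attained by the iteratively regularized gradient method, also with an a posteriori stopping rule, and for $p>1$ by a Newton-type process that uses only gradients. For all remaining pairs $(r,p)$, every method fails to achieve any prescribed rate of convergence, even on functionals with a unique minimizer.

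\section{Problem statement}

Let $H$ be an infinite-dimensional real Hilbert space, and let $x^*$ be a global minimizer in the problem
$$
J(x)\to\min_{x\in H}. \eqno{(1)}
$$
The functional $J$ is smooth but need not be convex, and $J''(x^*)$ need not be invertible. We are given a point $\xi\in H$, an error level $\delta$, and a differentiable functional $J_\delta$ such that
$$
\|J_\delta'(x)-J'(x)\|\leq\delta(1+\|x-\xi\|),\quad x\in H. \eqno{(2)}
$$
A standard way of approximating $x^*$ from these data is the iteratively regularized gradient method
$$
x_{n+1}=x_n-\mu_n\bigl(J_\delta'(x_n)+\alpha_n(x_n-\xi)\bigr),\quad \mu_n>0,\quad\alpha_n\to0. \eqno{(3)}
$$
M.\,M.~Kokurin [1] recently proved that the suitably stopped process (3) has error $O(\sqrt\delta)$ if $J''$ is Lipschitz continuous and $x^*-\xi=J''(x^*)w$ with small $\|w\|$. No structural condition on the nonlinearity of $J$ is needed for this.

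That result concerns one point of the scale of source conditions
$$
x^*-\xi=J''(x^*)^pw,\quad \|w\|\leq\rho,\quad p>0. \eqno{(4)}
$$
For quadratic functionals, every $p>0$ gives the rate $\delta^{p/(p+1)}$ (see [2]). It is natural to ask how much of this linear theory survives for a general smooth functional. Can the exponent $p=1$ be lowered? Does a larger exponent give a better rate? What smoothness of $J$ is needed, and can any other method do better than (3)? We answer these questions for all orders of smoothness $r>2$ and all $p>0$.

Write $r=m+\gamma$, where $m\geq2$ is an integer and $0<\gamma\leq1$. For an $m$ times Fr\'echet differentiable functional, put
$$
\|J\|_r=\max\left\{\max_{2\leq k\leq m}\sup_{x}\|J^{(k)}(x)\|,\ \sup_{x\neq y}\frac{\|J^{(m)}(x)-J^{(m)}(y)\|}{\|x-y\|^\gamma}\right\}. \eqno{(5)}
$$
Thus $r=3$ corresponds to a Lipschitz second derivative, and $r=4$ to a Lipschitz third derivative. Let $\mathcal K=\mathcal K(r,p,L,\rho)$ be the class of pairs $(J,x^*)$ such that $\|J\|_r\leq L$ and $x^*$ is a global minimizer of $J$ satisfying (4). By a method we mean an arbitrary mapping $\mathcal M:(J_\delta,\delta)\mapsto\mathcal M(J_\delta,\delta)\in H$. The best accuracy attainable on $\mathcal K$ is
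$$
\mathcal E(\delta)=\inf_{\mathcal M}\,\sup\bigl\{\|\mathcal M(J_\delta,\delta)-x^*\|:\ (J,x^*)\in\mathcal K,\ J_\delta\ \textrm{satisfies (2)}\bigr\}. \eqno{(6)}
$$
Its behavior is governed by the set
$$
\Omega=\{r\geq3,\ p\geq1\}\cup\Bigl\{3<r<4,\ p>\frac1{r-2}\Bigr\}\cup\Bigl\{r\geq4,\ p\geq\frac12\Bigr\}. \eqno{(7)}
$$

\medskip

{\bf Theorem 1.1.} Let $r>2$, $p>0$, and $L>0$.

(a) If $(r,p)\in\Omega$, then there is $\rho^*=\rho^*(r,p,L)>0$ such that, for every $0<\rho\leq\rho^*$ and all sufficiently small $\delta>0$,
$$
c\,\delta^{q/(q+1)}\leq\mathcal E(\delta)\leq C\delta^{q/(q+1)},\quad q=\min\{p,r-2\}, \eqno{(8)}
$$
with $c,C>0$ independent of $\delta$. The upper bound is attained with $O(\delta^{-1/(p+1)})$ evaluations of $J_\delta'$, by method (3) if $p\leq1$ and by method (21) below if $p>1$.

(b) If $(r,p)\notin\Omega$, then $\inf_{\delta>0}\mathcal E(\delta)>0$ for every $\rho>0$. Moreover, for any method and any positive function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$, there is a single problem in $\mathcal K$, with a unique minimizer, on which the error of the method is not $O(\omega(\delta))$.

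\medskip

Several consequences deserve mention. First, the setting of [1] is the corner $(3,1)$ of $\Omega$. Neither $r$ nor $p$ can be decreased on its own, and increasing only one of them does not improve the rate $\sqrt\delta$. Second, one more derivative of $J$ halves the required source exponent, while further derivatives do not lower it. Third, the critical curve $p=1/(r-2)$, $3\leq r\leq4$, belongs to $\Omega$ at its two endpoints and nowhere else. Finally, all methods saturate at $p=r-2$. This has no counterpart for quadratic functionals, and we show that it occurs near every problem with $x^*\neq\xi$ and a noninvertible Hessian.

Let us review the related literature. For the Tikhonov method applied to a general smooth functional, power-type estimates were obtained in [3] and improved in [4]. These results, like those of [1], correspond to $(r,p)=(3,1)$. Other exponents were studied in [5], where the sufficient conditions concern the error in the value of the functional, and in [6] under a structural condition. Structural conditions also underlie the analysis of the gradient method in [7]. For convex self-concordant losses in statistical learning, source conditions involving the Hessian were used in [8]. A necessary condition for a class of optimization problems to be regularizable with a uniform estimate was given in [9]. We are not aware of an earlier determination of $\Omega$ or of the rates (8).

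More is known for operator equations, where $J(x)=\frac12\|F(x)-y\|^2$ and $F(x^*)=y$. In that case (4) with $p=1/2$ is the classical condition of [10]. Lipschitz continuity of $F'$ then suffices for error estimates, whereas structural conditions are imposed for $p<1/2$; see [11, 12], and [13, 14] for the iteratively regularized gradient method. So the special role of $p=1/2$ is familiar. That theory, however, uses the factorization $J''(x^*)=F'(x^*)^*F'(x^*)$ and the vanishing of the residual, and neither is available in (1).

In Section 2 we show that minimality itself forces a structural condition on $J$. Sections 3 and 4 prove the upper bound in (8), Section 5 the lower bound, and Section 6 part (b). Section 7 treats other ways of measuring the error in $J$, as well as locally smooth functionals. We do not try to optimize $\rho^*$ or the number of iterations.

Throughout, $E$ is the identity operator, $\overline B(x,d)$ is a closed ball, and
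$$
A=J''(x^*)\geq0,\quad R(h)=J'(x^*+h)-Ah.
$$
The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections 2--4 we take $L=1$. This is achieved by replacing $J$, $J_\delta$, $\delta$, $w$ with $J/L$, $J_\delta/L$, $\delta/L$, $L^pw$. Then $0\leq A\leq E$, and for $r\geq3$ the mapping $J''$ is Lipschitz continuous with constant $1$.

\section{A structural condition that holds at every minimizer}

The estimate $\|R(h)\|\leq\frac12\|h\|^2$ is too crude for $p<1$. The next lemma shows that the quadratic part of $R$ always carries a power of $A$. The idea of exploiting minimality beyond the relations $J'(x^*)=0$, $A\geq0$ was suggested by the proof of [1, Theorem 2.1]. Scalar inequalities of type (11) below are familiar from the theory of nonnegative functions [15] and from convex optimization [16].

\medskip

{\bf Lemma 2.1.} Let $(r,p)\in\Omega$, $p\leq1$, and $\|J\|_r\leq1$, and let $x^*$ be a global minimizer of $J$. There is $C_0=C_0(r,p)\geq1$ such that, for $\|h\|\leq1$ and all $v\in H$,
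$$
|(R(h),v)|\leq C_0\bigl(\|A^{1-p}h\|\|h\|\|v\|+\|h\|^2\|A^{1-p}v\|+\|h\|^{1+1/p}\|v\|\bigr). \eqno{(9)}
$$

{\bf Proof.} For $p=1$ this follows from $\|R(h)\|\leq\frac12\|h\|^2$. Let $p<1$, so that $r>3$, and set $s=\min\{r,4\}-2\in(1,2]$. Then $J'''$ is H\"older continuous with exponent $s-1$ and constant $1$. By (7), either $p>1/s$, or $p=1/2$ and $s=2$. Put $B=J'''(x^*)$ and $B[h]^3=B[h,h,h]$. We will use the polarization identity
$$
B[u_1,u_2,u_3]=\frac1{48}\sum_{\sigma_i=\pm1}\sigma_1\sigma_2\sigma_3\,B[\sigma_1u_1+\sigma_2u_2+\sigma_3u_3]^3. \eqno{(10)}
$$

For $\|h\|=1$ and $t>0$, minimality and Taylor's formula give
$$
0\leq J(x^*\pm th)-J(x^*)\leq\frac{t^2}2(Ah,h)\pm\frac{t^3}6B[h]^3+\frac{t^{2+s}}6 .
$$
Hence $|B[h]^3|\leq3(Ah,h)/t+t^{s-1}$. Taking $t=(Ah,h)^{1/s}$, or letting $t\to0$ if $(Ah,h)=0$, we get
$$
|B[h]^3|\leq4(Ah,h)^{1-1/s},\quad\|h\|=1. \eqno{(11)}
$$
We claim that
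$$
|B[h]^3|\leq C\|A^{1-p}h\|\|h\|^2,\quad h\in H. \eqno{(12)}
$$
If $p=1/2$ and $s=2$, this is (11). Suppose that $p>1/s$. Let $P_j$, $j\geq0$, be the spectral projector of $A$ for the interval $[0,2^{-j}]$, so that $P_0=E$. By (10) and (11), the restriction of the trilinear form $B$ to $P_jH$ has norm at most $18\cdot2^{-j(1-1/s)}$. In particular, $B[P_jh]^3\to0$. Since $\|(P_j-P_{j+1})h\|\leq2^{(j+1)(1-p)}\|A^{1-p}h\|$, we also have
$$
\bigl|B[P_jh]^3-B[P_{j+1}h]^3\bigr|\leq54\cdot2^{-j(1-1/s)}\|h\|^2\|(P_j-P_{j+1})h\|\leq
$$
$$
\leq108\cdot2^{-j(p-1/s)}\|h\|^2\|A^{1-p}h\|.
$$
Summation over $j\geq0$ proves (12).

For unit vectors $h$ and $v$, relations (10) and (12) yield $|B[h,h,v]|\leq C(\|A^{1-p}h\|+\|A^{1-p}v\|)$. By homogeneity, for all $h$ and $v$,
$$
|B[h,h,v]|\leq C\bigl(\|A^{1-p}h\|\|h\|\|v\|+\|h\|^2\|A^{1-p}v\|\bigr).
$$
Finally, $|(R(h),v)-\frac12B[h,h,v]|\leq\|h\|^{1+s}\|v\|\leq\|h\|^{1+1/p}\|v\|$ for $\|h\|\leq1$, because $s\geq1/p$. {\bf Lemma proved.}

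\section{An error estimate for the iteratively regularized gradient method}

Fix $p_0\leq1$ with $(r,p_0)\in\Omega$. Let $C_0=C_0(r,p_0)$ and $\rho_0=1/(168C_0)$. The number $p_0$ serves as a known lower bound for $p$; if $p$ is known, one can take $p_0=p$. We run (3) with
$$
x_0=\xi,\quad\alpha_0=1,\quad\alpha_n\to0,\quad0<\mu_n\leq\frac12,\quad0\leq\alpha_n-\alpha_{n+1}\leq\frac{\mu_n\alpha_n^2}8. \eqno{(13)}
$$
For example, one can take $\mu_n=1/2$, $\alpha_n=16/(n+16)$. Sequences of the type used in [1] are also admissible: $\alpha_n=(1+n/8)^{-\nu}$, $\mu_n=\alpha_n/2$, $0<\nu\leq1/2$. For $0<\delta\leq\rho_0/8$ put
$$
N(p)=\max\{n\geq0:\ \rho_0\alpha_n^{p+1}\geq8\delta\}, \eqno{(14)}
$$
and for $\delta=0$ put $N(p)=\infty$. Note that $N(p)\leq N(p_0)$ for $p\geq p_0$.

\medskip

{\bf Theorem 3.1.} Let $p_0\leq p\leq1$, $\rho\leq\rho_0$, $0\leq\delta\leq\rho_0/8$, and $(J,x^*)\in\mathcal K(r,p,1,\rho)$. Under conditions (2) and (13), the iterates (3) satisfy
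$$
\|x_n-x^*\|\leq3\rho\alpha_n^p+24\frac\delta{\alpha_n},\quad n\leq N(p_0). \eqno{(15)}
$$

{\bf Proof.} As in [1, Section 5], we follow the distance from $x_n$ to a moving center. Here the center is the Tikhonov approximation for the linearized problem. Set
$$
b_n=-\alpha_n(A+\alpha_nE)^{-1}A^pw,\quad z_n=x_n-x^*-b_n,\quad\varphi_n=\rho\alpha_n^p+\frac{8\delta}{\alpha_n}.
$$
The spectral theorem gives $\|b_n\|\leq\rho\alpha_n^p\leq\varphi_n$ and $\|A^{1-p_0}b_n\|\leq\rho\alpha_n$. It therefore suffices to prove that
$$
\|z_n\|\leq2\varphi_n,\quad n\leq N(p_0). \eqno{(16)}
$$
This holds for $n=0$, since $z_0=-A(A+E)^{-1}A^pw$. Assume (16) for some $n<N(p_0)$. We omit the index $n$ and write $h=x-x^*=b+z$, $\varepsilon=2\rho_0$, and $S=(A+\alpha E)^{1/2}$. By (14),
$$
\varphi\leq\varepsilon\alpha^{p_0},\quad\|h\|\leq3\varphi\leq1,\quad\|x-\xi\|\leq3\varphi+\rho\leq1.
$$

{\bf Stage 1.} Since $S^2b=-\alpha(x^*-\xi)$, we have
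$$
J_\delta'(x)+\alpha(x-\xi)=S(Sz+f),\quad f=S^{-1}\bigl(R(h)+J_\delta'(x)-J'(x)\bigr).
$$
Let us estimate $f$. As $1/2\leq p_0\leq1$, every $v\in H$ satisfies
$$
\|v\|\leq\alpha^{-1/2}\|Sv\|,\quad\|A^{1-p_0}v\|\leq\alpha^{1/2-p_0}\|Sv\|.
$$
In particular, $\|A^{1-p_0}h\|\leq\rho\alpha+\alpha^{1/2-p_0}\|Sz\|$. Apply Lemma 2.1 with the exponent $p_0$ and take the supremum over $v$ with $\|Sv\|=1$:
$$
\|S^{-1}R(h)\|\leq C_0\left(\frac{3\varphi}{\sqrt\alpha}\bigl(\rho\alpha+\alpha^{1/2-p_0}\|Sz\|\bigr)+9\varphi^2\alpha^{1/2-p_0}+\frac{(3\varphi)^{1+1/p_0}}{\sqrt\alpha}\right).
$$
We have $\rho\leq\varepsilon$, $\varphi\leq\varepsilon\alpha^{p_0}$, and $(3\varphi)^{1/p_0}\leq3\varepsilon\alpha$. Hence the right-hand side is at most
$$
C_0\varepsilon\bigl(3\|Sz\|+21\sqrt\alpha\,\varphi\bigr)\leq\frac14\bigl(\|Sz\|+\sqrt\alpha\,\varphi\bigr).
$$
By (2), the remaining part of $f$ has norm at most $2\delta/\sqrt\alpha\leq\frac14\sqrt\alpha\,\varphi$. Thus $\|f\|\leq\frac12(\|Sz\|+\sqrt\alpha\,\varphi)$, and
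$$
\|f\|^2\leq\frac12\bigl(\|Sz\|^2+\alpha\varphi^2\bigr). \eqno{(17)}
$$

{\bf Stage 2.} Put $z^+=x_{n+1}-x^*-b_n=z-\mu S(Sz+f)$. Since $\mu\|S\|^2\leq1$,
$$
\|z^+\|^2\leq\|z\|^2-2\mu(Sz+f,Sz)+\mu\|Sz+f\|^2=\|z\|^2-\mu\|Sz\|^2+\mu\|f\|^2.
$$
Using (17), the inequality $\|Sz\|^2\geq\alpha\|z\|^2$, and the induction hypothesis, we find
$$
\|z^+\|^2\leq\Bigl(1-\frac{\mu\alpha}2\Bigr)\|z\|^2+\frac{\mu\alpha}2\varphi^2\leq4\varphi^2\Bigl(1-\frac38\mu\alpha\Bigr).
$$
Let $\Delta=1-\alpha_{n+1}/\alpha_n$. By (13), $\Delta\leq\mu\alpha/8$, and so $\|z^+\|\leq(2-\frac38\mu\alpha)\varphi\leq(2-3\Delta)\varphi$. Next,
$$
\|b_{n+1}-b_n\|\leq\rho\sup_{\lambda\geq0}\frac{(\alpha_n-\alpha_{n+1})\lambda^{p+1}}{(\lambda+\alpha_n)(\lambda+\alpha_{n+1})}\leq\Delta\rho\alpha_n^p\leq\Delta\varphi.
$$
Therefore $\|z_{n+1}\|\leq2(1-\Delta)\varphi_n$. Since $(1-\Delta)^p\geq1-\Delta$, this does not exceed $2\varphi_{n+1}$. {\bf Theorem proved.}

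\medskip

For $\delta=0$, Theorem 3.1 gives the estimate $O(\alpha_n^p)$. For $\delta>0$ we may stop at $N(p)$. If $p$ is unknown, we may use the Lepskij principle instead (cf. [17]):
$$
\widehat N=\min\Bigl\{n\leq N(p_0):\ \|x_n-x_j\|\leq\frac{108\,\delta}{\alpha_j}\ \textrm{ for all } n\leq j\leq N(p_0)\Bigr\}. \eqno{(18)}
$$

{\bf Corollary 3.1.} Under the assumptions of Theorem 3.1 with $\delta>0$,
$$
\|x_{N(p)}-x^*\|\leq54\,\delta^{p/(p+1)},\quad\|x_{\widehat N}-x^*\|\leq162\,\delta^{p/(p+1)}.
$$

{\bf Proof.} Let $N=N(p)$. From (14) and $\alpha_{N+1}\geq\frac{15}{16}\alpha_N$ we get $8\delta\leq\rho_0\alpha_N^{p+1}\leq10\delta$. Hence (15) gives $\|x_j-x^*\|\leq54\delta/\alpha_j$ for $N\leq j\leq N(p_0)$. It follows that $\widehat N\leq N$ and $\|x_{\widehat N}-x^*\|\leq(108+54)\delta/\alpha_N$. It remains to note that $\alpha_N\geq\delta^{1/(p+1)}$. {\bf Corollary proved.}

\medskip

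With $\alpha_n=16/(n+16)$ we have $N(p)=O(\delta^{-1/(p+1)})$. Since $q=p$ whenever $(r,p)\in\Omega$ and $p\leq1$, the upper bound in (8) is proved for these pairs.

\medskip

{\bf Remark 3.1.} If $p>1$, then (4) implies the same condition with exponent $1$, because $\|A\|\leq1$. Together with Theorem 1.1(b), this shows that for small $\rho$ method (3) has a uniform power-type error estimate whenever any method has a uniform error estimate.

\section{An error estimate in the case $p>1$}

Let $r\geq3$ and $p>1$. Suppose that we can evaluate a mapping $D(x,v)$, not necessarily linear in $v$, such that
$$
\|D(x,v)-J''(x)v\|\leq\eta\|v\|,\quad\|x-\xi\|\leq1,\quad v\in H. \eqno{(19)}
$$
Such a mapping can be built from $J_\delta'$. For $k\geq1$, choose $c_0,\ldots,c_k$ so that $\sum_ic_iP(i)=P'(0)$ for all polynomials $P$ of degree at most $k$. Let $f$ be a function of a real variable, with values in a Hilbert space, whose $k$th derivative is $\gamma$-H\"older with constant $1$. If $\|\widetilde f-f\|\leq\varepsilon$ at the points $0,\tau,\ldots,k\tau$, then Taylor's formula gives
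$$
\Bigl\|\frac1\tau\sum_{i=0}^kc_i\widetilde f(i\tau)-f'(0)\Bigr\|\leq C\Bigl(\tau^{k+\gamma-1}+\frac\varepsilon\tau\Bigr). \eqno{(20)}
$$
Take $k=m-1$, $f(t)=J'(x+tv/\|v\|)$, and $\tau=\delta^{1/(r-1)}$, with $\delta$ so small that $m\tau\leq1$. We see that
$$
D(x,v)=\frac{\|v\|}\tau\sum_{i=0}^{m-1}c_iJ_\delta'\Bigl(x+i\tau\frac v{\|v\|}\Bigr),\quad D(x,0)=0,
$$
satisfies (19) with $\eta=C\delta^{(r-2)/(r-1)}$.

We use the following analogue of the Newton--Landweber scheme of [18]. Put $x_0=\xi$. For $k\geq1$, compute
$$
y_0=\xi,\quad y_{j+1}=y_j-J_\delta'(x_{k-1})-D(x_{k-1},y_j-x_{k-1}),\quad x_k=y_{2^k}. \eqno{(21)}
$$
Let $a_j=\max_{0\leq\lambda\leq1}\lambda^p(1-\lambda)^j$. Then $a_0=1$ and $a_j\leq(p/j)^p$ for $j\geq1$. Since $p>1$, the sum $C_1=\sum_{j\geq0}a_j$ is finite. Set
$$
\theta=2^{-p-3},\quad\rho_1=\min\Bigl\{\frac\theta{2C_1},\frac\theta{8p^p}\Bigr\}.
$$

{\bf Theorem 4.1.} Let $r\geq3$, $p>1$, $\rho\leq\rho_1$, and $(J,x^*)\in\mathcal K(r,p,1,\rho)$. Suppose that (2) and (19) hold. Then, for every $k\geq0$ such that
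$$
4^{k+1}\delta+2^{k+1}\eta\leq\theta/2, \eqno{(22)}
$$
the iterates (21) satisfy
$$
\|x_k-x^*\|\leq2\psi_k,\quad\psi_k=p^p\rho\,2^{-kp}+2^{k+2}\delta+2C_1\rho\eta. \eqno{(23)}
$$

{\bf Proof.} For $k=0$ we have $\|x_0-x^*\|\leq\rho\leq2\psi_0$. Let $k\geq1$ satisfy (22), and assume (23) for $k-1$. Write $n=2^k$, $x=x_{k-1}$, $e=x-x^*$, and $\bar\eta=\eta+\|e\|$. Then
$$
n\bar\eta\leq n\eta+2n\psi_{k-1}\leq4p^p\rho+4n^2\delta+2n\eta\leq\theta.
$$
In particular, $\|x-\xi\|\leq\|e\|+\rho\leq1$, and (19) gives $\|D(x,v)-Av\|\leq\bar\eta\|v\|$.

The vectors $h_j=y_j-x^*$ satisfy $h_0=-A^pw$ and $h_{j+1}=(E-A)h_j-f_j$, where
$$
f_j=\bigl(J_\delta'(x)-Ae\bigr)+\bigl(D(x,h_j-e)-A(h_j-e)\bigr).
$$
Consequently,
$$
\|f_j\|\leq2\delta+\frac12\|e\|^2+\bar\eta(\|h_j\|+\|e\|)\leq2\delta+\frac32\bar\eta\|e\|+\bar\eta\|h_j\|.
$$
Put $F=\sum_{j<n}\|f_j\|$. Since $\|E-A\|\leq1$, we have $\|h_j\|\leq a_j\rho+F$ for $j\leq n$. Summing the bounds for $f_j$, we obtain
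$$
F\leq2n\delta+\frac32\theta\|e\|+C_1\rho\bar\eta+\theta F.
$$
As $\theta\leq1/2$ and $2C_1\rho\leq\theta$, this yields $F\leq4n\delta+2C_1\rho\eta+4\theta\|e\|$. Finally, $\psi_{k-1}\leq2^p\psi_k$, and hence
$$
\|x_k-x^*\|\leq a_n\rho+F\leq\psi_k+8\theta\psi_{k-1}\leq2\psi_k.
$$
{\bf Theorem proved.}

\medskip

Choose $k$ so that $2^k\leq\delta^{-1/(p+1)}<2^{k+1}$. Since $p>1$ and $\eta=O(\sqrt\delta)$, condition (22) holds for small $\delta$. Thus
$$
\|x_k-x^*\|\leq C\bigl(\delta^{p/(p+1)}+\eta\bigr)\leq C\bigl(\delta^{p/(p+1)}+\delta^{(r-2)/(r-1)}\bigr),
$$
and $O(2^k)$ values of $J_\delta'$ are used. This completes the proof of the upper bound in (8).

\section{Lower bounds and saturation of all methods}

We use the usual two-point argument. If one functional $J_\delta$ is an admissible approximation for two problems in $\mathcal K$, then the error of any method on one of them is at least half the distance between their solutions.

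Let $\|e\|=1$ and $\rho\lambda^{p+1}=\delta$, with $\delta$ so small that $\lambda\leq L$. The functionals
$$
J(x)=\frac\lambda2\|x-\xi\|^2,\quad\widetilde J(x)=\frac\lambda2\|x-\xi-\rho\lambda^pe\|^2 \eqno{(24)}
$$
define problems in $\mathcal K$, and their gradients differ by a constant vector of norm $\delta$. This gives the classical bound $\mathcal E(\delta)\geq c\,\delta^{p/(p+1)}$.

The second lower bound is nonlinear in nature. We obtain it by rotating the problem about $\xi$, but only in a small neighborhood of $x^*$. Fix a smooth function $\chi:H\to[0,1]$, depending only on $\|x\|$, that equals $1$ for $\|x\|\leq1$ and vanishes for $\|x\|\geq2$. All its derivatives are bounded.

\medskip

{\bf Lemma 5.1.} Let $\|J\|_r,\|\widetilde J\|_r\leq L'$, $a\in H$, and $0<d\leq1$. Suppose that $G=\widetilde J-J$ satisfies
$$
\|G^{(k)}(x)\|\leq\varepsilon d^{r-k},\quad x\in\overline B(a,2d),\quad0\leq k\leq m. \eqno{(25)}
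$$
Put $\chi_d(x)=\chi((x-a)/d)$ and $J_1=(1-\chi_d)J+\chi_d\widetilde J$. Then, with $C=C(r)$,
$$
\|J_1\|_r\leq L'+C\varepsilon,\quad\sup_H|J_1-J|\leq\varepsilon d^r,\quad\sup_H\|J_1'-J'\|\leq C\varepsilon d^{r-1}.
$$

{\bf Proof.} By the Leibniz rule, $J_1^{(k)}=V_k+W_k$, where $V_k=(1-\chi_d)J^{(k)}+\chi_d\widetilde J^{(k)}$ and $W_k$ collects the terms in which $\chi_d$ is differentiated. From (25) we get $\|W_k\|\leq C\varepsilon d^{r-k}$ for $k\leq m$ and $\|W_m'\|\leq C\varepsilon d^{\gamma-1}$ on all of $H$. This proves all the required bounds except the H\"older estimate. For the latter, note that
$$
\|W_m(x)-W_m(y)\|\leq C\varepsilon\min\{d^\gamma,d^{\gamma-1}\|x-y\|\}\leq C\varepsilon\|x-y\|^\gamma
$$
and
$$
\|V_m(x)-V_m(y)\|\leq L'\|x-y\|^\gamma+|\chi_d(x)-\chi_d(y)|\,\|G^{(m)}(y)\|.
$$
The last term vanishes if both points lie outside $\overline B(a,2d)$. Otherwise we may assume that $y$ lies in this ball, and the term is at most $C(\|x-y\|/d)^\gamma\varepsilon d^\gamma$. {\bf Lemma proved.}

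\medskip

{\bf Theorem 5.1.} Let $r\geq3$, $p>0$, and $(J,x^*)\in\mathcal K(r,p,L,\rho)$. Suppose that $\|J\|_r<L$, $x^*\neq\xi$, and $0$ belongs to the spectrum of $J''(x^*)$. Then there is $c>0$ with the following property. For every $d\in(0,1]$, there is $(J_1,x_1^*)\in\mathcal K(r,p,L,\rho)$ such that
$$
\sup_H|J_1-J|\leq d^r,\quad\sup_H\|J_1'-J'\|\leq d^{r-1},\quad\|x_1^*-x^*\|\geq c\,d^{r-2}. \eqno{(26)}
$$

{\bf Proof.} Write $x^*-\xi=\ell e$ with $\ell>0$ and $\|e\|=1$. Choose unit vectors $v_n$ in the spectral subspaces of $A$ for the intervals $[0,1/n]$. Then $Av_n\to0$ and $\ell(v_n,e)=(A^pv_n,w)\to0$. Hence there is a unit vector $v\perp e$ with $\|Av\|\leq d$.

Let $\beta=\varepsilon d^{r-2}\leq\varepsilon d$, where $\varepsilon\in(0,1)$ will be fixed below. The constants $C$ in this proof depend on neither $\varepsilon$ nor $d$. Let $U$ be the rotation through the angle $\beta$ in the plane of $e$ and $v$, with $Ue=e\cos\beta+v\sin\beta$, extended by the identity to the orthogonal complement. Set
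$$
Qx=\xi+U(x-\xi),\quad\widetilde J=J\circ Q,\quad x_1^*=Q^{-1}x^*.
$$
Then $\|\widetilde J\|_r=\|J\|_r$, the point $x_1^*$ minimizes $\widetilde J$, and $\widetilde J''(x_1^*)=U^{-1}AU$. So (4) holds for $(\widetilde J,x_1^*)$ with the source element $U^{-1}w$. Moreover, $\ell\beta/2\leq\|x_1^*-x^*\|\leq\ell\beta$.

We now estimate $G=\widetilde J-J$ on $\overline B(x^*,2d)$. On this ball $\|Qx-x\|\leq(\ell+2)\beta$, while $\|U-E\|\leq\beta$. Hence $\|G^{(k)}\|\leq C\beta$ for $2\leq k<m$, and $\|G^{(m)}\|\leq C\beta^\gamma$. In both cases,
$$
\|G^{(k)}(x)\|\leq C\varepsilon^\gamma d^{r-k}. \eqno{(27)}
$$
The vector $y=Qx^*-x^*=\ell(v\sin\beta-e(1-\cos\beta))$ satisfies $\|y\|\leq\ell\beta$. By the choice of $v$, it also satisfies $\|Ay\|\leq C\beta d$. Since $J'(x^*)=0$,
$$
\|G'(x^*)\|=\|J'(x^*+y)\|\leq\|Ay\|+\frac L2\|y\|^2\leq C\varepsilon d^{r-1},
$$
$$
|G(x^*)|\leq\frac12\|Ay\|\|y\|+\frac L6\|y\|^3\leq C\varepsilon d^r.
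$$
Integrating the bound for $G''$, we obtain (27) for $k=0,1$ as well.

Apply Lemma 5.1 with $a=x^*$. For a sufficiently small $\varepsilon$, independent of $d$, we get $\|J_1\|_r\leq L$, inequalities (26), and $\|x_1^*-x^*\|<d$. The last inequality shows that $J_1=\widetilde J$ near $x_1^*$. Since $J_1$ is pointwise a convex combination of $J$ and $\widetilde J$, we have $J_1\geq J(x^*)=J_1(x_1^*)$. Thus $(J_1,x_1^*)\in\mathcal K$. {\bf Theorem proved.}

\medskip

The hypotheses hold, for example, for $J(x)=\frac L4(x-x^*,e)^2$ with $x^*=\xi+\rho(L/2)^pe$. Taking $d^{r-1}=\delta$ and $J_\delta=J$, we get $\mathcal E(\delta)\geq c\,\delta^{(r-2)/(r-1)}$. Together with the bound obtained from (24), this completes the proof of Theorem 1.1(a).

\section{Nonexistence of error estimates for $(r,p)\notin\Omega$}

In the examples below the minimizers of $J$ form a curve, and $\xi$ lies near a focal point of this curve. The underlying geometry is that of sets of small reach [19]. On the critical curve $p=1/(r-2)$ a single scale does not suffice, and we add up curvature from many scales.

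\medskip

{\bf Lemma 6.1.} Let $r>2$, $p>0$, $(r,p)\notin\Omega$, and $L,\rho>0$. There exist a finite-dimensional space, a point $\xi$ in it, and an infinitely differentiable function $J\geq0$ with $\|J\|_r\leq L$ that has two distinct zeros $x^+$ and $x^-$, both satisfying (4).

{\bf Proof.} Since $J$ can be multiplied by a constant, it suffices to construct examples with $\|J\|_r\leq C(r)$ and arbitrarily small source elements. Let $\chi$ be the cutoff function on $\mathbb R^2$, and let $g(t,u)=\frac12t^2\chi(t,u)$. For $(t,u_1,\ldots,u_l)\in\mathbb R^{1+l}$, define
$$
J(t,u)=\frac12\sum_{j=1}^l\lambda_j\Bigl(u_j-\varkappa_jd_j^2\,g\Bigl(\frac t{d_j},\frac{u_j}{d_j}\Bigr)\Bigr)^2, \eqno{(28)}
$$
where the positive parameters satisfy
$$
\lambda_j\leq1,\quad d_j\leq1,\quad\lambda_j\varkappa_jd_j^3\leq d_j^r,\quad\lambda_j\varkappa_j^2d_j^4\leq d_j^r. \eqno{(29)}
$$

{\bf Stage 1.} We compute the source elements. Near the origin, $J=\frac12\sum_j\lambda_j(u_j-\varkappa_jt^2/2)^2$. Put $\varkappa=(\varkappa_1,\ldots,\varkappa_l)$. For small $|\tau|$, the point $x_\tau=(\tau,\varkappa\tau^2/2)$ is a zero of $J$, and
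$$
A_\tau=J''(x_\tau)=\sum_j\lambda_j\,n_j(\tau)n_j(\tau)^T,\quad n_j(\tau)=(-\varkappa_j\tau,e_j),
$$
where $e_j$ are the coordinate vectors of $\mathbb R^l$. Set
$$
\Sigma=\sum_j\lambda_j^{2p}\varkappa_j^2,\quad y_j=\frac{\lambda_j^{2p}\varkappa_j}\Sigma,\quad\xi=\Bigl(0,\,y+\frac{\varkappa\tau^2}2\Bigr).
$$
Since $\sum_jy_j\varkappa_j=1$, both points $x_{\pm\tau}$ satisfy
$$
x_{\pm\tau}-\xi=(\pm\tau,-y)=-\sum_jy_jn_j(\pm\tau).
$$
This vector lies in the range of $A_{\pm\tau}$. Hence it equals $A_{\pm\tau}^pw_\pm$ for a unique $w_\pm$ in that range. As $\tau\to0$, the matrices $A_{\pm\tau}$ have constant rank $l$ and tend to ${\rm diag}(0,\lambda_1,\ldots,\lambda_l)$. Therefore
$$
\|w_\pm\|^2\to\sum_j\lambda_j^{-2p}y_j^2=\frac1\Sigma.
$$
So we may take $x^\pm=x_{\pm\tau}$ with small $\tau>0$, provided that $\Sigma$ can be made arbitrarily large while $\|J\|_r$ stays bounded.

{\bf Stage 2.} Expanding the squares in (28), we write $J=\frac12\sum_j\lambda_ju_j^2+\sum_j\Psi_j$. By (29), $\|\Psi_j^{(k)}\|\leq Cd_j^{r-k}$ for $k\leq m+1$. Hence
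$$
\|\Psi_j^{(m)}(x)-\Psi_j^{(m)}(x')\|\leq C\min\{d_j^\gamma,\,d_j^{\gamma-1}\|x-x'\|\}. \eqno{(30)}
$$
For $l=1$ this gives $\|J\|_r\leq C(r)$. The complement of $\Omega$ is covered by four cases. In the first three we take $l=1$ and omit the index $j$. Conditions (29) are immediate in each case.

1. If $p<1/2$, take $d=1$, $\varkappa=\lambda^{-1/2}$, and $\lambda\to0$. Then $\Sigma=\lambda^{2p-1}\to\infty$.

2. If $r<3$, take $\lambda=1$, $\varkappa=d^{r-3}$, and $d\to0$. Then $\Sigma=d^{2r-6}\to\infty$.

3. If $p<1/(r-2)$, take $\lambda=d^{r-2}$, $\varkappa=1/d$, and $d\to0$. Then $\Sigma=d^{2p(r-2)-2}\to\infty$.

4. If $3<r<4$ and $p=1/(r-2)$, take $d_j=2^{-j}$, $\lambda_j=d_j^{r-2}$, $\varkappa_j=1/d_j$, and $l\to\infty$. Then $\Sigma=l\to\infty$. Here $0<\gamma<1$, so for every $h>0$,
$$
\sum_j\min\{d_j^\gamma,d_j^{\gamma-1}h\}\leq\sum_{d_j\leq h}d_j^\gamma+h\sum_{d_j>h}d_j^{\gamma-1}\leq Ch^\gamma.
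$$
Also $\sum_jd_j^{r-k}\leq C$ for $k\leq m$. By (30), $\|J\|_r\leq C(r)$ uniformly in $l$. {\bf Lemma proved.}

\medskip

Translate this example so that $\xi$ becomes the prescribed point, and extend it to $H$ by composing with an orthogonal projector. The two-point argument with $J_\delta=J$ then gives $\mathcal E(\delta)\geq\frac12\|x^+-x^-\|$ for all $\delta$. The next theorem shows that requiring a unique minimizer does not help, and it completes the proof of Theorem 1.1(b).

\medskip

{\bf Theorem 6.1.} Under the assumptions of Lemma 6.1, let $\mathcal M$ be a method, and let $\omega(\delta)>0$ tend to zero as $\delta\to0$. There exist $(J,x^*)\in\mathcal K(r,p,L,\rho)$, with $x^*$ the unique global minimizer of $J$, a sequence $\delta_k\to0$, and functionals $J_{\delta_k}$ satisfying (2), such that
$$
\|\mathcal M(J_{\delta_k},\delta_k)-x^*\|\geq k\,\omega(\delta_k),\quad k\geq1.
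$$

{\bf Proof.} We may assume that $\xi=0$. For $k\geq1$, let $I_k$ and $x_k^\pm$ be the function and the zeros given by Lemma 6.1 for the parameters $2^{-k-1}L$ and $2^{-k}\rho$. We translate these examples so that $\xi=0$ and place them in mutually orthogonal subspaces $H_k\subset H$. Let $\Pi_k$ be the projector onto $H_k$, and let $\Pi_0=E-\sum_{k\geq1}\Pi_k$. Note that $\|x_k^\pm\|\leq2^{-k}L^p\rho$. The series $I(x)=\sum_{k\geq1}I_k(\Pi_kx)$ and its derivatives up to order $m$ converge uniformly on bounded sets, and $\|I\|_r\leq L/2$.

Choose $\delta_k\to0$ so that $k\,\omega(\delta_k)\leq\frac12\|x_k^+-x_k^-\|$. Let $L/2\geq\varepsilon_0\geq\varepsilon_1\geq\ldots>0$. For a sequence of signs $\sigma=(\sigma_k)$, put
$$
x^\sigma=\sum_{k\geq1}x_k^{\sigma_k},\quad J^\sigma(x)=I(x)+\frac12\sum_{k\geq0}\varepsilon_k\|\Pi_k(x-x^\sigma)\|^2.
$$
Then $\|J^\sigma\|_r\leq L$, and $x^\sigma$ is the only zero of the nonnegative functional $J^\sigma$. Its Hessian at $x^\sigma$ acts on $H_k$ as $A_k+\varepsilon_kE$, where $A_k=I_k''(x_k^{\sigma_k})$. Since $\|(A_k+\varepsilon_kE)^{-p}A_k^p\|\leq1$, condition (4) holds with $\|w\|^2\leq\sum_{k\geq1}4^{-k}\rho^2$. Thus $(J^\sigma,x^\sigma)\in\mathcal K$.

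Suppose that $\sigma$ and $\sigma'$ agree in the first $k-1$ positions. Then $J^{\sigma'}-J^\sigma$ is affine, and both its gradient and its value at $0$ are bounded by $C\varepsilon_k$, where $C$ depends only on $L^p\rho$. We choose the numbers $\varepsilon_k$ so that $2C\varepsilon_k\leq\delta_k$.

Now define $\sigma$ inductively. Given $\sigma_1,\ldots,\sigma_{k-1}$, let $J_{\delta_k}=J^{\sigma'}$ with $\sigma'=(\sigma_1,\ldots,\sigma_{k-1},+,+,\ldots)$. Choose $\sigma_k$ so that
$$
\|\Pi_k\mathcal M(J_{\delta_k},\delta_k)-x_k^{\sigma_k}\|\geq\frac12\|x_k^+-x_k^-\|.
$$
The pair $(J^\sigma,x^\sigma)$ has the required properties. {\bf Theorem proved.}

\medskip

{\bf Remark 6.1.} The restriction on $\rho$ in Theorem 1.1(a) cannot be dropped. Indeed, a suitable multiple of (28) with $l=\lambda=\varkappa=d=1$ shows that, for any $r$, $p$, and $L$, we have $\inf_\delta\mathcal E(\delta)>0$ once $\rho$ is large enough.

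\section{Other error models and local smoothness}

One of the two proofs in [1] supplements (2) with the condition
$$
\|J_\delta''(x)-J''(x)\|\leq\delta(1+\|x-\xi\|),\quad x\in H. \eqno{(31)}
$$
In the opposite direction, one may know only that
$$
|J_\delta(x)-J(x)|\leq\delta(1+\|x-\xi\|^2),\quad x\in H. \eqno{(32)}
$$
Let $\mathcal E_2(\delta)$ be the quantity (6) when both (2) and (31) are assumed. Let $\mathcal E_0(\delta)$ be the same quantity when (32) replaces (2). We write $\asymp$ for two-sided estimates of the form (8).

\medskip

{\bf Theorem 7.1.} Part (b) of Theorem 1.1 holds for both of these error models. Under the assumptions of part (a),
$$
\mathcal E_2(\delta)\asymp\delta^{p/(p+1)},\quad\mathcal E_0(\delta)\asymp\delta^{\frac{r-1}r\cdot\frac q{q+1}}.
$$

{\bf Proof.} The approximations used in Section 6 satisfy (31) and (32), which proves the first assertion.

Consider $\mathcal E_2$. The lower bound follows from (24), since these two functionals have the same Hessian. The upper bound follows from Corollary 3.1 if $p\leq1$. If $p>1$, it follows from Theorem 4.1 with $D(x,v)=J_\delta''(x)v$ and $\eta=2\delta$.

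For the upper bound on $\mathcal E_0$, choose any $\widehat J$ with $\|\widehat J\|_r\leq L$ that satisfies (32) in place of $J$. Such a functional exists, since $J$ is one. Then $|\widehat J-J|\leq20\delta$ on $\overline B(\xi,3)$. Apply (20) to the restrictions of $(\widehat J-J)/(2L)$ to lines, with $k=m$, $\widetilde f=0$, and $\tau=\delta^{1/r}$. This gives $\|\widehat J'-J'\|\leq C\delta^{(r-1)/r}$ on $\overline B(\xi,2)$. Sections 3 and 4 use (2) only on this ball, so their methods can be applied to $\widehat J$ with the error level $C\delta^{(r-1)/r}$.

For the lower bound, put $d=\delta^{1/r}$. Theorem 5.1 gives $\mathcal E_0(\delta)\geq c\,d^{r-2}$. Next take the functionals (24) with $\lambda^{p+1}=\varepsilon d^{r-1}$, where $\varepsilon$ is small and fixed. On $\Omega$ we have $p(r-2)\geq1$, that is, $p(r-1)/(p+1)\geq1$. Hence $\rho\lambda^p<d$. The difference $\widetilde J-J$ is affine and satisfies (25) with $a=\xi$ and with $3\rho\varepsilon$ in place of $\varepsilon$. Lemma 5.1 produces a problem in $\mathcal K$ with the solution $\xi+\rho\lambda^pe$ and with $|J_1-J|\leq\delta$. Thus $\mathcal E_0(\delta)\geq c\,d^{(r-1)p/(p+1)}$. The two bounds together give $\mathcal E_0(\delta)\geq c\,d^{(r-1)q/(q+1)}$. {\bf Theorem proved.}

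\medskip

So the set $\Omega$ is the same for all three error models. The additional condition (31) improves the order of the attainable error exactly when $p>r-2$.

\medskip

{\bf Remark 7.1.} For small $\delta$, the proofs in Sections 2--4 use $J$ and $J_\delta$ only on $\overline B(\xi,2)$. Their conclusions therefore remain valid if the bounds in (5), condition (2), and the minimality of $x^*$ hold only on this ball. A dilation about $\xi$ reduces a ball of any other radius to this one, with the admissible $\rho$ then depending on the radius.

\begin{center}
\textbf{References}
\end{center}

1. {\it Kokurin M.M.} Error Estimates for the Iteratively Regularized Gradient Method for Ill-Posed Optimization Problems in a Hilbert Space. arXiv:2608.03603, 2026.

2. {\it Vainikko G.M., Veretennikov A.Yu.} Iteration Procedures in Ill-Posed Problems. Moscow: Nauka, 1986 (in Russian).

3. {\it Kokurin M.Yu.} Convergence Rate Estimates for Tikhonov's Scheme as Applied to Ill-Posed Nonconvex Optimization Problems. {\it Computational Mathematics and Mathematical Physics.} 2017. V.57. No.7. P.1101--1110.

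4. {\it Kokurin M.M.} Improved Accuracy Estimation of the Tikhonov Method for Ill-Posed Optimization Problems in Hilbert Space. {\it Computational Mathematics and Mathematical Physics.} 2023. V.63. No.4. P.519--527.

5. {\it Kokurin M.Yu.} Conditions of Sourcewise Representability and Power Estimates of Convergence Rate in Tikhonov's Scheme for Solving Ill-Posed Extremal Problems. {\it Izvestiya Vysshikh Uchebnykh Zavedenii. Matematika.} 2014. No.7. P.72--82 (in Russian).

6. {\it Kokurin M.Yu.} Necessary and Sufficient Conditions for Power Convergence Rate of Approximations in Tikhonov's Scheme for Solving Ill-Posed Optimization Problems. {\it Russian Mathematics.} 2017. V.61.

7. {\it Kindermann S.} Convergence of the gradient method for ill-posed problems. {\it Inverse Problems and Imaging.} 2017. V.11. No.4. P.703--720.

8. {\it Marteau-Ferey U., Ostrovskii D., Bach F., Rudi A.} Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. {\it Proceedings of the 32nd Conference on Learning Theory.} 2019.

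9. {\it Kokurin M.Yu.} Solution of Ill-Posed Nonconvex Optimization Problems with Accuracy Proportional to the Error in Input Data. {\it Computational Mathematics and Mathematical Physics.} 2018. V.58.

10. {\it Engl H.W., Kunisch K., Neubauer A.} Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. {\it Inverse Problems.} 1989. V.5. P.523--540.

11. {\it Bakushinsky A.B., Kokurin M.Yu.} Iterative Methods for Approximate Solution of Inverse Problems. Dordrecht: Springer, 2004.

12. {\it Kaltenbacher B., Neubauer A., Scherzer O.} Iterative Regularization Methods for Nonlinear Ill-Posed Problems. Berlin: Walter de Gruyter, 2008.

13. {\it Bakushinskii A.B.} An Iteratively Regularized Gradient Method for Solving Nonlinear Irregular Equations. {\it Computational Mathematics and Mathematical Physics.} 2004. V.44. No.5. P.759--765.

14. {\it Kokurin M.M.} Convergence Rate Estimates for an Iteratively Regularized Gradient Method with an a Posteriori Stopping Rule. {\it Russian Mathematics.} 2026. V.70. No.2. P.34--42.

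15. {\it Fefferman C., Phong D.H.} On positivity of pseudo-differential operators. {\it Proceedings of the National Academy of Sciences of the USA.} 1978. V.75. P.4673--4674.

16. {\it Nesterov Yu.} Implementable tensor methods in unconstrained convex optimization. {\it Mathematical Programming.} 2021. V.186. P.157--183.

17. {\it Bauer F., Hohage T.} A Lepskij-type stopping rule for regularized Newton methods. {\it Inverse Problems.} 2005. V.21. P.1975--1991.

18. {\it Kaltenbacher B.} Some Newton-type methods for the regularization of nonlinear ill-posed problems. {\it Inverse Problems.} 1997. V.13. P.729--753.

19. {\it Federer H.} Curvature measures. {\it Transactions of the American Mathematical Society.} 1959. V.93. P.418--491.

\end{document}
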